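# Vanilla Lasso and the limits of polynomial threshold classifiers under single index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether more elaborate classifiers can learn from fewer observations than the vanilla Lasso. The competitors are all rules given by the sign of a polynomial in the training and test features. The degree may be a small power of the dimension $p$, and the coefficients may depend arbitrarily on the labels and the link. Consider a Gaussian single index model with a fixed link, $s=p^\theta$ active features, and correlation $\rho$ between label and index. We prove that no such rule beats a constant guess with $(2-\varepsilon)s\log(p/s)/\rho^2$ observations, while the Lasso succeeds with $(2+\varepsilon)s\log(p/s)/\rho^2$. If $\rho=0$ and the link has Hermite rank $k$, the rules fail up to $\min(s^2,p)^{k/2-\varepsilon}$ observations. These bounds concern the misclassification probability itself, rather than a mean-square proxy. They also answer two questions of Diakonikolas, Kane, Liu and Pittas, on sparse PCA and on non-Gaussian component analysis.

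## 1 Introduction

Many classification problems have far more features than observations, and only a few of the features matter. A very simple approach is to code the classes as $\pm1$ and run the Lasso (Tibshirani, 1996) as if the label were continuous. This rests on the link between least squares and discriminant analysis (Fisher, 1936), which Mai, Zou and Yuan (2012) used in the sparse setting.

The approach also makes sense without a parametric model. A single index model assumes only that
$$\mathbb E(y\mid x)=F(x^T\beta)$$
for some unknown link $F$. For Gaussian features, least squares estimates a multiple of $\beta$ (Brillinger, 1982). High-dimensional versions were proved by Plan and Vershynin (2016), Thrampoulidis, Abbasi and Hassibi (2015), and Neykov, Liu and Cai (2016). Liu and Jia (2015) proposed the unmodified, or vanilla, Lasso as a classifier in this model, and as a first step for discarding features. It is natural to ask what is lost by ignoring the link.

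Exhaustive search can succeed with fewer observations (Gamarnik and Zadik, 2022; Luneau, Barbier and Macris, 2020), so the question is a computational one. Particular algorithms have been analysed by Wainwright (2009), Reeves, Xu and Zadik (2019), and Takeuchi (2024). For broad classes of algorithms, the usual evidence comes from low-degree polynomials. Bandeira et al. (2022) treat detection in sparse linear regression, and Schramm and Wein (2022) and Sohn and Wein (2025) develop methods for estimation.

Those bounds control the first two moments of a polynomial. A classifier uses its *sign*, which two moments do not control. Wein (2025) raises lower bounds for thresholded polynomials as an open problem. Diakonikolas, Kane, Liu and Pittas (2025) proved the first ones, for testing. They also showed that thresholded polynomials can beat the second-moment prediction by a polynomial factor, so the distinction is real.

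In this paper we prove lower bounds on the error of thresholded polynomials for every link. When the label is correlated with the index, the bound matches the sample size of the Lasso, constant included. It holds even where the presence of a signal is easy to detect. To our knowledge it is the first bound against polynomial threshold functions with either property.

Section 2 states the main result and Section 3 proves it. Section 4 works out examples, and Section 5 concludes.

## 2 Vanilla Lasso and polynomial classifiers for single index models

Given $\beta$, let $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i=0,1,\dots,n$, be i.i.d. with
$$x_i\sim N(0,I_p),\qquad \mathbb E(y_i\mid x_i)=F(x_i^T\beta).\tag{2.1}$$
Observation $0$ is the test point, and $y=(y_1,\dots,y_n)$. Unless stated otherwise, $\beta$ is uniform on the set $\mathcal B_s$ of vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Lower bounds for this prior hold in the worst case over any larger set, such as $\{\|\beta\|_2=1,\ \|\beta\|_1\le\sqrt s\}$.

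Let $Z\sim N(0,1)$, and suppose that $F$ is not almost everywhere constant. Its *Hermite rank* $k$ is the least $l\ge1$ with $\mathrm{Cov}(F(Z),Z^l)\ne0$. Put
$$\lambda=\mathbb E[F(Z)Z],\qquad \sigma^2=\mathrm{Var}(y_i),\qquad \rho=\lambda/\sigma,\qquad n^*=\frac{2s\log(p/s)}{\rho^2}.$$
Thus $k=1$ means $\lambda\neq0$. In that case we take $\lambda>0$, replacing $(\beta,F(t))$ by $(-\beta,F(-t))$ if necessary. The vanilla Lasso is
$$\hat\beta\in\arg\min_b\sum_{i=1}^n(y_i-\bar y-x_i^Tb)^2\quad\text{s.t.}\quad\|b\|_1\le\delta\sqrt s.\tag{2.2}$$

A *rule of degree $h$* predicts $y_0$ by $\operatorname{sign}f_y(x_0,x_1,\dots,x_n)$, with $\operatorname{sign}0=1$. For each $y$, the function $f_y$ is any polynomial of degree at most $h$ in the $(n+1)p$ features. It may depend on $F$ and $s$. The best constant guess has error $e_0=\min\{\mathbb P(y_0=1),\mathbb P(y_0=-1)\}$.

**Theorem 1.** *Fix $F$ and $\theta,\varepsilon\in(0,1)$. Let $s=\lfloor p^\theta\rfloor$ and $p\to\infty$. There are $c,\delta_0>0$ with the following properties.*

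1. *If $k=1$ and $n\le(1-\varepsilon)n^*$, every rule of degree at most $p^c$ has error at least $e_0-o(1)$.*
2. *If $k\ge2$, the same holds for $n\le\min(s^2,p)^{k/2-\varepsilon}$.*
3. *If $k=1$, $n\ge(1+\varepsilon)n^*$ and $\delta\in(0,\delta_0]$ is fixed, then $\|\hat\beta/\|\hat\beta\|_2-\beta\|_2\to0$ in probability. If also $tF(t)\ge0$ for all $t$, the error of $\operatorname{sign}(x_0^T\hat\beta)$ tends to the Bayes error, and so does that of a rule of degree $O(\log^2p)$.*

**Remark 1.** The new content is in parts 1 and 2. The value $n^*$ is what the linear model suggests, and part 3 uses standard Gaussian width arguments (Chandrasekaran et al., 2012). The exponent in part 2 is attained, up to logarithms, by the efficient estimators of Damian et al. (2024) when $s\ge\sqrt p$ and of Chen et al. (2025) when $s\ll\sqrt p$. Those papers also give lower bounds in the statistical query or second-moment sense.

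**Remark 2.** For a general response, the quantity that matters is $\mathbb E[\mathbb E(x_i^T\beta\mid y_i)^2]$. Every function of a binary label is affine, so here it equals $\rho^2$. This is why knowing the link does not lower the threshold.

**Remark 3.** Part 1 cannot be proved by comparing the data with pure noise. For $\theta>1/2$, the statistic $\|\sum_i(y_i-\bar y)x_i\|_2^2$ detects the signal once $n\gg\sqrt p$, far below $n^*$.

## 3 Proofs

Below, $\|\cdot\|$ is the Euclidean norm of all entries of a vector, matrix or tensor, and $C$ denotes absolute constants. Theorem 1 is assembled from three statements. The first says that, below the threshold, a polynomial hardly notices a large movement of the data in the direction $\beta$.

**Theorem 2.** *Let $\beta$ be uniform on $\mathcal B_s$, and let $X$ have independent $N(0,I_p)$ rows $x_0,\dots,x_n$. Let responses $y_i$ of any type be drawn independently from a common kernel given $z_i=x_i^T\beta$. Put $\rho^2=\mathbb E[\mathbb E(z_i\mid y_i)^2]$ and*
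$$q=\min_{0\le\alpha\le1}\Big(\frac sp\Big)^{\alpha}\exp\Big\{\frac{\alpha(1+\alpha)n\rho^2}{2s}\Big\}.$$
*Suppose that $n\ge s$, that $h\ge\max(C,\log p)$ is an integer, and that*
$$h^{34}\,n\max(q,1/s)\le s.\tag{3.1}$$
*Then for any $f_y$ of degree at most $h$, with probability at least $1-C/h$,*
$$|f_y(X+v\beta^T)-f_y(X)|\le\tfrac23|f_y(X)|\quad\text{for all }v\in\mathbb R^{n+1}\text{ with }\|v\|\le h^{10}.$$

**Theorem 3.** *Let $k\ge1$, and let $(z_i,y_i)$, $1\le i\le n$, be any i.i.d. pairs with $\mathbb Ez_i^{2k}\le K$. Put $m_l=\|\mathbb E(z_i^l\mid y_i)-\mathbb EZ^l\|_{L^2}$. Let $\beta$ be an independent random unit vector such that, for an independent copy $\beta'$,*
$$\mathbb E\cosh(\langle\beta,\beta'\rangle/\kappa)\le e.\tag{3.2}$$
*Let $G$ be an independent standard Gaussian $n\times p$ matrix, and let $X=G(I-\beta\beta^T)+z\beta^T$. For an integer $h\ge2$ put $R=h^{-5}\kappa^{-1/2}$. Then any $f_y$ of degree at most $h$ satisfies*
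$$\mathbb E\,\Big|\mathbb E\big\{\operatorname{sign}f_y(X)-\operatorname{sign}f_y(G)\,\big|\,y\big\}\Big|\le\frac Ch+C_{k,K}\sqrt n\Big(\sum_{1\le l<k}\frac{m_l}{R^l}+\frac1{R^k}\Big).$$

**Theorem 4.** *In the setting of Theorem 1, let $\lambda>0$ and $n\ge(1+\varepsilon)n^*$. Put $\lambda'=\lambda/\sqrt{1+\varepsilon}$ and $\delta_0=(\lambda-\lambda')/3$, and fix $\delta\in(0,\delta_0]$.*

*(a) For $\beta\in\mathcal B_s$, we have $\|\hat\beta-\delta\beta\|=O_P(\sqrt{s/n})$.*

*(b) For any unit vector $\beta$ with $\|\beta\|_1\le\sqrt s$, with probability tending to one, $\langle\hat\beta,\beta\rangle\ge c'\|\hat\beta\|>0$. Here $c'$ depends only on $F,\varepsilon,\delta$.*

*(c) There is an estimator $\tilde\beta$, polynomial of degree $O(\log^2p)$ in the features, with $\|\tilde\beta-\beta\|=o_P(1)$ for $\beta\in\mathcal B_s$.*

We first deduce Theorem 1.

*Part 1.* A rule may ignore observations, so we can take $n=\lfloor(1-\varepsilon)n^*\rfloor$. The choice $\alpha=\varepsilon$ gives $q\le(s/p)^{\varepsilon^3}$. Since $n/s\asymp\log p$, condition (3.1) holds for large $p$ with $h=\lfloor p^c\rfloor$ and $c=\min\{\theta,(1-\theta)\varepsilon^3\}/35$. Replace $x_0$ by $x_0+(Z-z_0)\beta$, where $Z$ is independent of everything else. By Theorem 2, the prediction changes with probability at most $C/h$. The new prediction is independent of $y_0$, so its error is at least $e_0$.

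*Part 2.* Let $N$ be the size of the intersection of two independent supports. Then $\mathbb E\binom Nl\le(s^2/p)^l/l!$. For $t=\min(1,\sqrt p/s)$ this gives
$$\mathbb E\cosh(ts\langle\beta,\beta'\rangle)=\mathbb E(\cosh t)^N\le\exp\{(\cosh t-1)s^2/p\}\le e.$$
So (3.2) holds with $\kappa=\min(s^2,p)^{-1/2}$. The labels are binary, so $m_l=0$ for $l<k$. Apply Theorem 3 to all $n+1$ observations, with $h=\lfloor p^c\rfloor$ and $c$ small. The bound tends to zero, and therefore
$$\mathbb E[y_0\operatorname{sign}f_y(X)]=\mathbb E[y_0\operatorname{sign}f_y(G)]+o(1)\le|\mathbb Ey_0|+o(1).$$
The error is thus at least $(1-|\mathbb Ey_0|)/2-o(1)=e_0-o(1)$.

*Part 3.* This follows from Theorem 4(a) and (c), because $\operatorname{sign}(x_0^T\beta)$ is a Bayes rule when $tF(t)\ge0$. ∎

Two tools are shared by Theorems 2 and 3. Put $\tau=h^{-3}$. For a vector-valued polynomial $P$ of a matrix variable $A$, collect all its derivatives in
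$$JP=(\tau^l\nabla^lP)_{l\ge0},\qquad \|P\|_A=\|JP(A)\|.$$
For each $A$ this is a Hilbert norm on polynomials. The map $J$ commutes with differentiation, and
$$\|P\|_A^2=\|P(A)\|^2+\tau^2\|\nabla P\|_A^2.\tag{3.3}$$

The second tool is the strong anticoncentration inequality of Kane (2011); see also Kelley and Meka (2022). We need a vector-valued form, and include the rotation argument.

**Lemma 1.** *If $V$ is a vector-valued polynomial of degree at most $h$ and $G$ is standard Gaussian, then $\mathbb P(\|\nabla V(G)\|>t\|V(G)\|)\le Ch^2/t$ for all $t>0$.*

*Proof.* Take independent standard Gaussian $G'$ and $w$, and put $\varphi(\omega)=\langle w,V(G\cos\omega+G'\sin\omega)\rangle$. Unless $\varphi\equiv0$, it is a constant times $e^{-ih\omega}\prod_l(e^{i\omega}-r_l)$, with at most $2h$ factors. Hence $|\varphi'/\varphi|\le h+\sum_l|e^{i\omega}-r_l|^{-1}$. The set of $\omega\in[0,2\pi]$ with $|\varphi'|>t|\varphi|$ therefore has measure at most $Ch^2/t$. The law of $(\varphi(\omega),\varphi'(\omega))$ does not depend on $\omega$, so
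$$\mathbb P(|\varphi'(0)|>t|\varphi(0)|)\le Ch^2/t.$$

Given $G$, the variable $\varphi(0)$ is $N(0,\|V\|^2)$. Also $\varphi'(0)$ has second moment $\|\nabla V\|^2$ and fourth moment at most $9\|\nabla V\|^4$. By the Paley–Zygmund inequality, with conditional probability at least $1/20$ we have both $|\varphi'(0)|\ge\|\nabla V\|/2$ and $|\varphi(0)|\le3\|V\|$. Now apply the displayed bound with $t/6$. ∎

### 3.1 Proof of Theorem 2

We use induction on the degree. A polynomial can react to a movement along $\beta$ only if its gradient favours the active columns. The derivatives have lower degree, so by induction they do not react when we modify the data to make $M$ active columns inactive. But then the gradient favours $M$ inactive columns chosen almost at random, which is exponentially unlikely. The modification also involves the unobserved part of the index, so we run a parallel argument for the rows.

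The following inequality turns a large sum into many tuples. The symbol $\sum^*$ denotes a sum over ordered $M$-tuples of distinct indices.

**Lemma 2.** *Let $0\le\nu_j\le H^2$ and $\Lambda_j>0$ for $j$ in a finite set. If $\sum_j\sqrt{\nu_j}\ge t\ge2MH$, then*
$$\sum\nolimits^*\prod_{i=1}^M\frac{\nu_{j_i}}{\Lambda_{j_i}}\ge\Big(\frac{t^2}{4\sum_j\Lambda_j}\Big)^M.$$

*Proof.* After fewer than $M$ indices are removed, the others satisfy $\sum\sqrt{\nu_j}\ge t/2$. By Cauchy–Schwarz they satisfy $\sum\nu_j/\Lambda_j\ge t^2/(4\sum\Lambda_j)$. Sum over $j_M$, then over $j_{M-1}$, and so on. ∎

**Step 1: a good event.** Put
$$r=n/s,\qquad M=h^3,\qquad Q=h^{-27}/r,\qquad a=\sqrt{M/s},\qquad\bar a=\sqrt{1-a^2}.$$
Note that $q\ge s/p$, and that $q<1$ forces $n\rho^2/s<2\log p$. So (3.1) gives
$$s\ge h^{34}r,\qquad p\ge h^{34}n,\qquad q\le h^{-7}Q,\qquad n\rho^2/s\le2h.\tag{3.4}$$

Let $S$ be the support of $\beta$. Write $X=W+z\beta^T$ with $z=X\beta$, and let $W_j$ be the columns of $W$. The pair $(\beta,W)$ is independent of $(z,y)$. Given $y$, the $z_i$ are independent. Let $z'$ be a conditionally independent copy of $z$ given $y$, and put
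$$\zeta=\mathbb E(z\mid y),\qquad\eta=z-\zeta,\qquad\mu^2=\|\zeta\|^2/s.$$
Jensen's inequality gives $\mathbb E\zeta_i^4\le3$ and $\mathbb E\exp\{\mathbb E(z_i^2\mid y)/4\}\le\sqrt2$. Hence, with probability at least $1-C/h$,
$$\mu^2\le n\rho^2/s+1,\qquad\max_i\mathbb E(z_i^2\mid y)\le h^2.\tag{3.5}$$

For $j\in S$ define
$$\Lambda_j=\frac sp\exp\Big\{\frac{\mu^2}2+\frac{\beta_j\langle\zeta,W_j\rangle}{\bar a}\Big\}.$$
Condition on $\beta$ and on a $y$ satisfying (3.5). The second term in the exponent is then centred Gaussian, with variance at most $\mu^2/\bar a^2\le\mu^2+1$. From $\min(\Lambda_j,1)\le\Lambda_j^\alpha$ we get $\mathbb E\min(\Lambda_j,1)\le5q$.

Let $\mathcal G$ be the event that (3.5) holds, that all entries of $z$, $z'$ and $W$ are at most $h$ in absolute value, and that
$$\sum_{j\in S}\min(\Lambda_j,1)\le Qs/h.\tag{3.6}$$
Gaussian tails, Markov's inequality and (3.4) give $\mathbb P(\mathcal G)\ge1-C/h$. From now on we condition on a $y$ satisfying (3.5).

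**Step 2: the induction.** Split the rows into fixed blocks $B$, each of size at most $2rh^{13}$, using at most $3sh^{-13}$ blocks. Define the convex set
$$\mathcal D=\big\{v\beta^T+\eta w^T+E:\ \|v\|\le h^{10}\sqrt r,\ \ \|w\|\le a,\ \ \|E\|\le h^{-4}\big\}.$$
Call a vector-valued polynomial $P$ *stable* if
$$\|JP(X+\Delta)-JP(X)\|\le\tfrac12\|P\|_X\quad\text{for all }\Delta\in\mathcal D.$$
This implies $\frac12\|P\|_X\le\|P\|_{X+\Delta}\le\frac32\|P\|_X$.

For $0\le d\le h$, let $\mathcal P_d$ consist of the vector-valued polynomials of degree at most $d$ whose coefficients are measurable functions of the $z_i$ in some fixed collection of at most $h-d$ blocks. Put
$$\epsilon_d=\sup_{P\in\mathcal P_d}\mathbb P(\mathcal G\text{ holds and }P\text{ is not stable}).$$
Clearly $\epsilon_0=0$. We will show that
$$\epsilon_d\le3p\,\epsilon_{d-1}+2^{1-M}.\tag{3.7}$$

Fix $P\in\mathcal P_d$. Let $\partial_{\cdot j}P$ be its gradient with respect to column $j$, and $\partial_{i\cdot}P$ its gradient with respect to row $i$. The polynomials
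$$\nabla P,\qquad\partial_{\cdot j}P\quad(j\le p),\qquad P_B=\sum_{i\in B}\eta_i\,\partial_{i\cdot}P\quad(B\text{ a block})$$
belong to $\mathcal P_{d-1}$, and there are at most $3p$ of them. Let $\mathcal K$ be the event that $\mathcal G$ holds and all of them are stable. Then $\mathbb P(\mathcal G\setminus\mathcal K)\le3p\,\epsilon_{d-1}$.

Define
$$\nu_j(A)=\frac{\|\partial_{\cdot j}P\|_A^2}{\|\nabla P\|_A^2},\qquad\chi_B(A)=\frac{\|P_B\|_A^2}{\|\nabla P\|_A^2},$$
both being zero if $P$ is constant. We have $\sum_j\nu_j(A)\le1$ for every $A$. On $\mathcal K$,
$$\nu_j(X)\le9\nu_j(X+\Delta),\qquad\chi_B(X)\le9\chi_B(X+\Delta)\qquad(\Delta\in\mathcal D).\tag{3.8}$$
Put
$$U=s^{-1/2}\sum_{j\in S}\sqrt{\nu_j(X)},\qquad V=\sum_B\sqrt{\chi_B(X)}.$$

The derivative of $JP$ at $A$ in the direction $v\beta^T+\eta w^T+E$ has norm at most
$$\|v\|\,s^{-1/2}\sum_{j\in S}\|\partial_{\cdot j}P\|_A+\|w\|\sum_B\|P_B\|_A+\|E\|\,\|\nabla P\|_A.$$
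Integrate along the segment from $X$ to $X+\Delta$. On $\mathcal K$, each norm at $A$ is at most $3/2$ times its value at $X$. Also $\|\nabla P\|_X\le h^3\|P\|_X$ by (3.3). Thus
$$\|JP(X+\Delta)-JP(X)\|\le\tfrac32h^3\big(h^{10}\sqrt r\,U+aV+h^{-4}\big)\|P\|_X.$$
Suppose that
$$U\le2\sqrt Q\qquad\text{and}\qquad V\le2h^{-5}\sqrt s.\tag{3.9}$$
Then the bracket is at most $5h^{-7/2}$, and $P$ is stable. To prove (3.7), it remains to show that each inequality in (3.9) fails on $\mathcal K$ with probability at most $2^{-M}$.

**Step 3: the columns.** Let $T\subset S$ have size $M$, and let $\beta_T$ be the restriction of $\beta$ to $T$. Define unit vectors and a Gaussian vector by
$$u=\beta_T/a,\qquad\beta^-=(\beta-\beta_T)/\bar a,\qquad\beta^\perp=\bar au-a\beta^-,\qquad\xi=X\beta^\perp.$$
The pairs $(\beta,\beta^\perp)$ and $(\beta^-,u)$ are orthonormal bases of the same plane. Rotate the first to the second, and then shift:
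$$Y=X+z(\beta^--\beta)^T+\xi(u-\beta^\perp)^T,\qquad X^{(T)}=Y+a\zeta u^T.$$
Using $\beta=au+\bar a\beta^-$ and $u=a\beta+\bar a\beta^\perp$, we find
$$X^{(T)}-X=a\xi\beta^T-a\eta u^T+(1-\bar a)\big\{z(\beta^-)^T-\xi(\beta^\perp)^T\big\},\qquad a\xi=W\beta_T/\bar a.$$
On $\mathcal G$ we have $\|a\xi\|\le3h^4\sqrt r$. The last term of the difference has norm at most $a^2(\|z\|+\|\xi\|)\le5h^{11/2}\sqrt{r/s}\le h^{-4}$. So $X^{(T)}-X\in\mathcal D$ on $\mathcal G$, for every $T$.

Now condition on $z$ as well, which fixes $P$ and the functions $\nu_j$. For a unit vector $b$, let $\mathbb E_b$ be expectation for a standard Gaussian matrix $A$ conditioned on $Ab=z$. Given $\beta$, the matrix $Y$ has this law with $b=\beta^-$, and $Yu=\xi$. Moreover,
$$\prod_{j\in T}\Lambda_j=(s/p)^M\exp\{a\langle\zeta,\xi\rangle+a^2\|\zeta\|^2/2\}.$$
The exponential is the likelihood ratio of the Gaussian shift $\xi\mapsto\xi+a\zeta$, evaluated at the shifted point. Therefore
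$$\mathbb E\Big[\prod_{j\in T}\frac{\nu_j(X^{(T)})}{\Lambda_j}\ \Big|\ \beta,z\Big]=\Big(\frac ps\Big)^M\,\mathbb E_{\beta^-}\prod_{j\in T}\nu_j(A).$$

Sum this over ordered tuples in $S$, with $T=\{j_1,\dots,j_M\}$, and average over $\beta$. Group the terms according to $\beta^-\in\mathcal B_{s-M}$. A given $\beta^-$ and a given tuple outside its support arise from exactly $2^M$ vectors $\beta$. Also $\sum^*\prod_i\nu_{j_i}(A)\le1$ for every $A$. Hence
$$\mathbb E\sum\nolimits^*\prod_{j\in T}\frac{\nu_j(X^{(T)})}{\Lambda_j}\le\Big(\frac ps\Big)^M\frac{2^M|\mathcal B_{s-M}|}{|\mathcal B_s|}\le\Big(\frac p{p-s}\Big)^M\le2^M.\tag{3.10}$$

Suppose that $\mathcal K$ holds and $U>2\sqrt Q$. Let $I=\{j\in S:\Lambda_j\le1\}$. By (3.6), $|S\setminus I|\le Qs$, so these indices contribute at most $\sqrt{Qs}$ to $\sum_{j\in S}\sqrt{\nu_j(X)}$. Thus
$$\sum_{j\in I}\sqrt{\nu_j(X)}\ge\sqrt{Qs}\ge2M,\qquad\sum_{j\in I}\Lambda_j\le Qs/h.$$
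By Lemma 2 and (3.8), the sum inside the expectation in (3.10) is at least $(h/36)^M$. By Markov's inequality this has probability at most $(72/h)^M\le2^{-M}$.

**Step 4: the rows.** Call a block *free* if it is not among those on which the coefficients of $P$ depend. For distinct free blocks $B_1,\dots,B_M$, let $X'$ be obtained from $W+z\beta^T$ by replacing $z_i$ with $z'_i$ on these blocks. On $\mathcal G$, we have $X'-X=v\beta^T$ with $\|v\|\le3h^9\sqrt r$. So $X'-X\in\mathcal D$.

The pair $(P,X')$ has the law of $(P,X)$. It is independent of the original $\eta_i$ on the chosen blocks. These $\eta_i$ are independent and centred, with variances at most $h^2$. Therefore
$$\mathbb E\prod_{l=1}^M\chi_{B_l}(X')\le h^{2M}\,\mathbb E\prod_{l=1}^M\frac{\sum_{i\in B_l}\|\partial_{i\cdot}P\|_X^2}{\|\nabla P\|_X^2}.$$
The ratios on the right sum to at most one over all blocks. It follows that
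$$\mathbb E\sum\nolimits^*\prod_{l=1}^M\chi_{B_l}(X')\le h^{2M},\tag{3.11}$$
where $X'$ depends on the tuple of free blocks.

Put $t=h^{-5}\sqrt s$, and suppose that $\mathcal K$ holds and $V>2t$. Each $\sqrt{\chi_B}$ is at most $(\sum_{i\in B}\eta_i^2)^{1/2}\le H:=3h^{15/2}\sqrt r$, and $2MH\le t$ by (3.4). The blocks that are not free contribute at most $hH\le t$ to $V$. Apply Lemma 2 to the free blocks, with all weights equal to one. Together with (3.8), it shows that the sum in (3.11) is at least $(h^3/108)^M$. This has probability at most $(108/h)^M\le2^{-M}$, and (3.7) is proved.

**Step 5: conclusion.** Iterate (3.7), and apply Steps 2–4 to $f=f_y\in\mathcal P_h$. Outside a subset of $\mathcal G$ of probability at most $(3p)^h2^{-M}\le1/h$, the polynomial $f$ is stable and has $U\le2\sqrt Q\le1/2$.

The gradient of $Jf$ at $X$ has norm $\|\nabla f\|_X$. Its part along the subspace $\{v\beta^T\}$ has norm
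$$\Big\|\sum_j\beta_j\,\partial_{\cdot j}f\Big\|_X\le U\|\nabla f\|_X\le\tfrac12\|\nabla f\|_X.$$
Given $(\beta,z)$, the matrix $W$ is standard Gaussian on the orthogonal complement of this subspace. By Lemma 1, applied to $Jf$, the other part of the gradient has norm at most $\|f\|_X/(4\tau)$ with probability at least $1-C/h$.

The two bounds give $\tau^2\|\nabla f\|_X^2\le\|f\|_X^2/12$. So $\|f\|_X^2\le\frac{12}{11}f(X)^2$ by (3.3). Stability now yields
$$|f(X+\Delta)-f(X)|\le\tfrac12\|f\|_X\le\tfrac23|f(X)|\qquad(\Delta\in\mathcal D).$$
Since $r\ge1$, this proves the theorem. ∎

### 3.2 Proof of Theorem 3

As in Diakonikolas et al. (2025), we smooth the sign using the derivatives of the polynomial, and replace rows by Lindeberg's method. The new point is to bound the influences of all rows together, in $\ell_2$. This costs a factor $\sqrt n$ instead of $n$.

Condition on $y$, and assume that $f=f_y\not\equiv0$. Put $W=G(I-\beta\beta^T)$ and $g=G\beta$. For $w\in\mathbb R^n$ define
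$$\phi(w)=f(W+w\beta^T),\qquad V(w)=(R^l\nabla^l\phi(w))_{l\ge0},\qquad\Psi=\phi/\|V\|.$$
Almost surely $\phi\not\equiv0$, so $V$ never vanishes. We have $\phi(z)=f(X)$, $\phi(g)=f(G)$ and $|\operatorname{sign}\phi-\Psi|\le1-\Psi^2$. Hence
$$|\mathbb E\operatorname{sign}f(X)-\mathbb E\operatorname{sign}f(G)|\le2\,\mathbb E\{1-\Psi(g)^2\}+\sum_{\Phi\in\{\Psi,\Psi^2\}}|\mathbb E\Phi(z)-\mathbb E\Phi(g)|.\tag{3.12}$$

**Step 1: the first term.** For a fixed tensor $A$ of order $1\le l\le h$, condition (3.2) gives
$$\mathbb E\langle A,\beta^{\otimes l}\rangle^2\le\|A\|^2\,\|\mathbb E\beta^{\otimes2l}\|=\|A\|^2\big(\mathbb E\langle\beta,\beta'\rangle^{2l}\big)^{1/2}\le(4h\kappa)^l\|A\|^2.$$
The tensor $\nabla^l\phi(g)$ is $\nabla^lf(G)$ with every column index contracted against $\beta$. The matrix $G$ is independent of $\beta$, and $4h\kappa R^2=4h^{-3}\tau^2$. Therefore
$$\mathbb E\big\{\|V(g)\|^2-\phi(g)^2\ \big|\ G\big\}\le4h^{-3}\|f\|_G^2.$$
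By Lemma 1, applied to $Jf$, and by (3.3), we have $\|f\|_G^2\le2f(G)^2$ with probability at least $1-C/h$. Thus $\mathbb E\{1-\Psi(g)^2\}\le C/h$.

**Step 2: influences.** Fix $(\beta,W)$. For each $l$, the definition of $V$ gives $\sum_i\|\partial_i^lV\|^2\le R^{-2l}\|V\|^2$. Put
$$a_i(w)=\sum_{l\ge1}\frac{(R/10)^l}{l!}\,\frac{\|\partial_i^lV(w)\|}{\|V(w)\|}.$$
Minkowski's inequality gives, at every $w$,
$$\Big(\sum_ia_i(w)^2\Big)^{1/2}\le e^{1/10}-1<1/9.\tag{3.13}$$

If $w_i$ is moved by a complex number of modulus at most $R/10$, then $V$ moves by at most $a_i(w)\|V(w)\|$. The sum of the squares of its entries then changes by a relative amount at most $2a_i+a_i^2<1/4$. So $\Phi=\Psi$ and $\Phi=\Psi^2$ extend analytically to this disc, and differ there from $\Phi(w)$ by at most $Ca_i(w)$.

Put $L=R/40$, and suppose that $|w_i|\le L$. Expand $\Phi$ in its $i$th argument around $0$, keeping the other arguments at $w$. By Cauchy's estimate on the disc of radius $2L$, the $l$th coefficient is at most
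$$Ca_i(w)(2L)^{-l}\qquad(l\ge1).\tag{3.14}$$

**Step 3: interpolation.** Let $\bar z_i=z_i1\{|z_i|\le L\}$, and define $\bar g_i$ likewise. Averaged over $y$, truncation changes the expectations in (3.12) by at most $C_{k,K}\min(1,nR^{-2k})\le C_{k,K}\sqrt nR^{-k}$.

Let $w^t$ have independent coordinates, the $i$th drawn from the law of $\bar z_i$ with probability $t$ and from the law of $\bar g_i$ otherwise. The derivative of $\mathbb E\Phi(w^t)$ in $t$ is a sum over $i$. Its $i$th term is the expected difference between inserting a fresh $\bar z_i$ and a fresh $\bar g_i$ in position $i$. By (3.14) and (3.13),
$$\Big|\frac d{dt}\mathbb E\Phi(w^t)\Big|\le C\,\mathbb E\sum_ia_i(w^t)b_i\le C\Big(\sum_ib_i^2\Big)^{1/2},\qquad b_i=\sum_{l\ge1}\frac{|\mathbb E(\bar z_i^l\mid y_i)-\mathbb E\bar g_i^l|}{(2L)^l}.$$

Put $D_i=\mathbb E(|z_i|^k\mid y_i)+\mathbb E|Z|^k$. For $l\ge k$ the numerator is at most $L^{l-k}D_i$. For $l<k$ it is at most $|\mathbb E(z_i^l\mid y_i)-\mathbb EZ^l|+L^{l-k}D_i$. Hence
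$$\|b_i\|_{L^2}\le C_{k,K}\Big(\sum_{l<k}m_lR^{-l}+R^{-k}\Big).$$
Integrate over $t\in[0,1]$, average over $(\beta,W)$ and $y$, and substitute in (3.12). ∎

### 3.3 Proof of Theorem 4

Here $X$ has rows $x_1,\dots,x_n$, and $\tilde y=y-\bar y\mathbf1$. Put $t=\sqrt{2\log(p/s)}$. Let $S$ be the support of $\beta$ in (a) and (c), and the empty set in (b).

For standard Gaussian $g\in\mathbb R^p$, let $\Gamma^2=\|g_S\|^2+\sum_j(|g_j|-t)_+^2$. Since $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$, we have $\mathbb E\Gamma^2\le2s$. For all $v$,
$$\langle g,v\rangle\le t\|v_{S^c}\|_1+\Gamma\|v\|.\tag{3.15}$$

We use the following theorem of Gordon (1988). For a closed set $\mathcal C$ of unit vectors, with probability at least $1-e^{-u^2/2}$,
$$\min_{v\in\mathcal C}\|Xv\|\ge\sqrt{n-1}-\mathbb E\max_{v\in\mathcal C}\langle g,v\rangle-u.$$
We have $t\sqrt{s/n}\le\rho/\sqrt{1+\varepsilon}<1$ and $s/n\to0$. So by (3.15) there is $c_1>0$ such that, with probability tending to one,
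$$\|Xv\|^2\ge c_1n\|v\|^2\quad\text{whenever}\quad\|v_{S^c}\|_1\le\sqrt s\,\|v\|.\tag{3.16}$$

The residual $\tilde y-\delta X\beta$ is independent of $X(I-\beta\beta^T)$. Hence, for a standard Gaussian $g$,
$$X^T(\tilde y-\delta X\beta)/n=A\beta+Bg/\sqrt n,$$
where $A\to\lambda-\delta$ and $B^2\to\sigma^2-2\delta\lambda+\delta^2<\sigma^2$ in probability. With probability tending to one,
$$\lambda'+\delta_0\le A\le\lambda,\qquad0\le Bt\sqrt{s/n}\le\lambda'.$$
The point $\delta\beta$ is feasible in (2.2). So $v=\hat\beta-\delta\beta$ satisfies
$$\|Xv\|^2/(2n)\le A\langle\beta,v\rangle+B\langle g,v\rangle/\sqrt n.\tag{3.17}$$

*(a)* The constraint gives $\langle\beta,v\rangle\le\|\hat\beta_S\|_1/\sqrt s-\delta\le-\|v_{S^c}\|_1/\sqrt s$. In particular (3.16) applies to $v$. By (3.15) and (3.17),
$$\frac{c_1}2\|v\|^2\le(\lambda'-A)\frac{\|v_{S^c}\|_1}{\sqrt s}+\frac{B\Gamma\|v\|}{\sqrt n}\le\frac{B\Gamma\|v\|}{\sqrt n}.$$
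This proves (a).

*(b)* Zero is feasible, so $\|X\hat\beta\|\le2\sqrt n$. Either $\|\hat\beta\|\le\delta$, or (3.16) applies to $\hat\beta$ and gives $\|\hat\beta\|\le2/\sqrt{c_1}$. Apply (3.15) to $\hat\beta$ in (3.17). We obtain
$$0\le A\langle\beta,\hat\beta\rangle-(A-\lambda')\delta+o_P(1).$$
So $\langle\beta,\hat\beta\rangle\ge\delta_0\delta/\lambda-o_P(1)$, which proves (b).

*(c)* Use only $\lceil(1+\varepsilon)n^*\rceil$ observations. As above, $u=X^T\tilde y/\|\tilde y\|$ equals $g+\mu\sqrt s\beta$, with $g$ standard Gaussian and $\mu/t\to\sqrt{1+\varepsilon}$ in probability. With probability tending to one, all $|u_j|$ are at most $H=4\sqrt{\log p}$.

Put $d=\lceil8H^2\log p\rceil$. On $[-H,H]$ define the polynomial
$$\psi(w)=\mathbb P\Big\{\mathrm{Bin}\Big(d,\frac{w+H}{2H}\Big)\ge d\,\frac{t+\frac12+H}{2H}\Big\}.$$
It has degree at most $d$ and values in $[0,1]$. By Hoeffding's inequality, $\psi\le1/p$ on $[-H,t]$ and $\psi\ge1-1/p$ on $[t+1,H]$.

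Set $\tilde\beta_j=\{\psi(u_j)-\psi(-u_j)\}/\sqrt s$. Only $o_P(s)$ inactive coordinates have $|u_j|>t$, and only $o_P(s)$ active ones have $u_j\operatorname{sign}\beta_j<t+1$. These coordinates have error at most $2/\sqrt s$, and all others have error at most $2/(p\sqrt s)$. Hence $\|\tilde\beta-\beta\|=o_P(1)$. ∎

## 4 Examples

**Common links.** The table evaluates $n^*$.

| Model | $\rho^2$ | $n^*/\{s\log(p/s)\}$ |
|---|---|---|
| $y=\operatorname{sign}(x^T\beta)$ | $2/\pi$ | $\pi$ |
| The same, flipped with probability $\omega<1/2$ | $2(1-2\omega)^2/\pi$ | $\pi/(1-2\omega)^2$ |
| Probit with noise variance $v$ | $2/\{\pi(1+v)\}$ | $\pi(1+v)$ |
| Logistic, $F(t)=\tanh(t/2)$ | $\approx0.171$ | $\approx11.7$ |

The barrier is computational. In the first row, a vector $b\in\mathcal B_s$ with $\langle b,\beta\rangle\le r$ reproduces all labels with probability at most $(1/2+\pi^{-1}\arcsin r)^n$. By a union bound, exhaustive search beats guessing once $n/\{s\log(p/s)\}$ exceeds $1/\log2\approx1.44$ by a fixed amount. The Lasso and all rules of degree $p^c$ are governed by the constant $\pi$ in Theorem 1.

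**Very weak correlation.** Theorem 2 allows the link to vary with $p$. When $\rho$ is polynomially small, it identifies a second boundary, which lies below $n^*$. That boundary is reached by using linear screening as a first step, in the spirit of the closing suggestion of Liu and Jia (2015).

**Proposition 5.** *Let $s=\lfloor p^\theta\rfloor$ and $n=\lfloor sp^\gamma\rfloor$ with $0<\gamma<\theta<1$. Suppose that $\mathbb EF(Z)=0$, that $\lambda>0$ satisfies $n\lambda^2/s=(b+o(1))\log p$ for a fixed $b>0$, and that $\lambda_2=\mathbb E[F(Z)Z^2]$ is bounded away from zero. Put*
$$\gamma^*=\max_{0\le\alpha\le1}\{\alpha(1-\theta)-\alpha(1+\alpha)b/2\}.$$
*If $\gamma<\gamma^*$, then for some $c>0$ all rules of degree $p^c$ have error at least $1/2-o(1)$. If $\gamma>\gamma^*$, two rounds of marginal screening recover $\beta$ up to sign, with probability tending to one.*

*Proof.* We have $q=p^{-\gamma^*+o(1)}$, so the first claim follows from Theorem 2 as in part 1 of Theorem 1.

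For the second, let $\alpha$ be the maximizer, and put $D=1-\theta-(1+2\alpha)b/2$. Optimality gives $\gamma^*=\alpha^2b/2+D_+$. Set aside $n_2=\lfloor n/\log p\rfloor$ observations. From the other $n_1$, form $u=n_1^{-1/2}\sum y_ix_i$. It equals $g+(1+o_P(1))\sqrt{bs\log p}\,\beta$, with $g$ standard Gaussian. Let
$$v_j=\operatorname{sign}(u_j)\,1\{|u_j|>(1+\alpha)\sqrt{b\log p}\}.$$
This selects $p^{\theta-\alpha^2b/2+o_P(1)}$ active coordinates with the correct sign. The exponent is positive because $\alpha^2b/2\le\gamma^*<\theta$. Polynomially fewer are selected with the wrong sign, and at most $p^{\theta-\alpha^2b/2+D+o_P(1)}$ inactive coordinates are selected. So $\bar v=v/\|v\|$ satisfies $\langle\bar v,\beta\rangle^2\ge p^{-\gamma^*+o_P(1)}$.

On the reserved observations, average $y_i(x_i^T\bar v)x_i$. The mean is $\lambda_2\langle\bar v,\beta\rangle\beta$. By Bernstein's inequality the largest coordinate error is $O_P(\sqrt{\log p/n_2})$, which is of order $s^{-1/2}p^{-\gamma/2+o(1)}$. This is negligible compared with the nonzero entries of the mean. The $s$ entries of largest modulus therefore give $\pm\beta$. ∎

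**Testing problems.** Diakonikolas et al. (2025) ask for lower bounds against polynomial threshold tests in sparse PCA. They also ask whether their bound for non-Gaussian component analysis improves under an assumption such as bounded $\chi^2$-divergence. Theorem 3, with constant $y_i$, answers both.

*Sparse PCA.* Test $N(0,I)$ against $N(0,I+\vartheta\beta\beta^T)$, where $0<\vartheta\le1$, $\beta$ is uniform on $\mathcal B_s$, $s=\lfloor p^\theta\rfloor$ and $n\le p^{O(1)}$. Here $z_i\sim N(0,1+\vartheta)$, so $m_1=0$ and $m_l\le C_l\vartheta$. Take $k$ to be a large constant. If
$$n\vartheta^2\le\min(s^2,p)^{1-\varepsilon},$$
then for some $c>0$ every threshold test of degree $p^c$ has vanishing advantage. The exponents are those attained by diagonal thresholding and by ordinary PCA (see Johnstone and Lu, 2009).

*Non-Gaussian component analysis.* Let $\beta$ be uniform on the sphere, so that (3.2) holds with $\kappa=p^{-1/2}$. Fix $m$, and let the law of $z_i$ match $m$ Gaussian moments and have a bounded moment of order $2m+2$. The latter follows from bounded $\chi^2$-divergence by Cauchy–Schwarz. With $k=m+1$, threshold tests of degree $p^c$ have vanishing advantage for
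$$n\le p^{(m+1)/2-\varepsilon}.$$
The bound of Diakonikolas et al. is $n<p^{(1/4-\varepsilon)m}$, and they show that it cannot be improved without a further assumption.

## 5 Conclusions

For a fixed link with $\lambda\ne0$, polynomial threshold classifiers begin to learn at exactly the sample size at which the vanilla Lasso succeeds. Knowing the link does not help them, and neither does raising the degree to a small power of $p$. When $\lambda=0$, they need polynomially more observations.

These results concern a restricted class of procedures. They do not exclude every polynomial-time algorithm: lattice methods, for example, do better in noiseless linear regression with discrete coefficients (Gamarnik, Kızıldağ and Zadik, 2021). We have not optimized the degree exponent $c$. Its best value, and the threshold for correlated features, are left open.

## References

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727.

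Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.

Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.* 12.

Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2025). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. *ICLR*; arXiv:2606.15219.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

Diakonikolas, I., Kane, D. M., Liu, S. and Pittas, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398.

Fisher, R. A. (1936). The use of multiple measurements in taxonomic problems. *Ann. Eugenics* 7.

Gamarnik, D., Kızıldağ, E. C. and Zadik, I. (2021). Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. *IEEE Trans. Inform. Theory* 67.

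Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* 50.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* 104.

Kane, D. M. (2011). A small PRG for polynomial threshold functions of Gaussians. *FOCS*.

Kelley, Z. and Meka, R. (2022). Random restrictions and PRGs for PTFs in Gaussian space. *CCC*.

Liu, J. and Jia, J. (2015). Vanilla Lasso for sparse classification under single index models. arXiv:1512.00133.

Luneau, C., Barbier, J. and Macris, N. (2020). Information theoretic limits of learning a sparse rule. arXiv:2006.11313.

Mai, Q., Zou, H. and Yuan, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika* 99.

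Neykov, M., Liu, J. S. and Cai, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *J. Mach. Learn. Res.* 17.

Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory* 62.

Reeves, G., Xu, J. and Zadik, I. (2019). All-or-nothing phenomena: from single-letter to high dimensions. arXiv:1912.13027.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

Takeuchi, K. (2024). Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2015). LASSO with non-linear measurements is equivalent to one with linear measurements. *NeurIPS*.

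Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B* 58.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

Wein, A. S. (2025). Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748.
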